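# Fine-Grained Edge Privacy When Influence Is Private: Shortest Odd Walks Determine the Usable Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-grained relationship differential privacy (FGR-DP) gives each edge of a decentralized social graph a budget determined by the influence of its endpoints. Existing mechanisms treat these budgets as public. Influence, however, is usually computed from the private graph, and then not even the endpoints need know the budget of their edge. We ask how much of that budget a protocol can still spend. When the budget is a Lipschitz function $\phi$ of the two normalized degrees, we find the asymptotically exact answer: the length of a shortest *odd* walk between the two degrees, where a step from $x$ to $y$ costs $\phi(x,y)$. It is attained by a protocol in which one endpoint reports the edge while the other cancels the privacy loss in every graph where the edge would be sensitive. This can beat budget splitting by any factor $g$, and we show that order $g^2$ rounds are needed to do so. We then prove that every monotone notion of influence, such as core number, acts only through degrees, up to a sharp factor of three. For such notions we give $k$-star and triangle counting algorithms that need no public levels. With two levels and mild conditions on the degrees, the $k$-star algorithm has the optimal order of variance on each individual graph among all unbiased interactive protocols.

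## I. Introduction

In a decentralized social network each user holds only her own neighbor list. An analyst who wants to count stars or triangles must collect randomized reports, and relationship differential privacy [2] requires that these reports jointly hide each edge.

Zheng, Deng, Zhang, Shen and Cao [1] observed that some edges need more protection than others. In their notion, FGR-DP, a pair has a level $l(i,j)$ set by the influence of its endpoints, with ties between core users being the most sensitive. Their mechanisms round these levels to the nodes. Each user adopts the strictest level among her pairs, and each pair is protected at the more lenient of its two node levels.

This treats levels as public constants, which is appropriate if influence is a public attribute. But degree, core number and other usual measures of influence are functions of the edges being protected. If levels are computed from them, one edge can change the scale of a user's Laplace noise, and the privacy loss becomes unbounded. Moreover, a user cannot tell which of her pairs are sensitive, since she does not see the other lists. We therefore ask:

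> *If the budget of an edge is computed from the private graph, how much of it can a decentralized protocol spend? Is rounding to the nodes necessary?*

For an example, give sensitive ties the budget $\varepsilon_1$ and all others $\varepsilon_2\gg\varepsilon_1$, and consider a tie between two ordinary users. If only core–core ties are sensitive, essentially all of $\varepsilon_2$ can be spent on it. The same holds if only core–ordinary ties are sensitive, although this takes order $(\varepsilon_2/\varepsilon_1)^2$ rounds. If both kinds are sensitive, the answer drops to $3\varepsilon_1$, however many rounds are allowed.

Our contributions are the following.

1. For budgets that depend on the two degrees, no protocol spends more than the length of a shortest odd walk (Theorem 1). For Lipschitz budgets, one protocol attains this asymptotically on all graphs (Theorem 3).
2. With $r$ rounds, the gain over node rounding is $O(\sqrt r)$, and this is tight (Theorem 2 and Corollary 1).
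3. If adding edges never makes a pair less sensitive, node rounding is necessary up to a factor of three, and only degrees matter (Theorem 4).
4. For these monotone budgets, we prove upper and lower bounds on the variance of $k$-star counting on each graph (Theorems 5 and 6). We also adapt every node-level protocol, including the triangle algorithm of [1], to private influence (Theorem 7).

Section II reviews earlier work and Section III fixes the model. Section IV determines the usable budget, and Section V treats subgraph counting. Section VI works through examples, and Section VII concludes.

## II. Related Work

**Subgraph counting with local privacy.** Imola et al. [2] introduced relationship DP and gave algorithms for stars and triangles. Eden et al. [3] proved lower bounds for triangles, and Hillebrand et al. [4] estimated star counts without bias from noisy degrees. Chen and Peng [5] recently determined the worst-case error for every fixed pattern at a fixed budget, up to logarithmic factors. All of these use one public budget. The "noise cancellation" of [5] removes noise from an estimate, whereas we cancel privacy loss.

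**Data-dependent budgets.** Our definition is an instance of metric privacy [6]. The closest earlier setting is per-record privacy [7], [8], where a record's budget is a public function of its secret value. There, whoever holds the record can evaluate its budget. Here the budget depends on the data of several parties. We know of no earlier characterization in that situation.

**Techniques.** We use the standard product form of transcript probabilities, as in two-party privacy [9]. Joseph et al. [10] showed that interactive local protocols can outperform composition-based accounting, and viewing a protocol as a random walk is familiar from information complexity [11]. The proof of Theorem 2 uses the bounded-range argument of [12]. Algorithm 2 applies smooth sensitivity [13] with Student noise [14]. Algorithm 3 modifies the usual degree projection [15], and Theorem 6 follows the Chapman–Robbins method [16].

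## III. Problem Statement and Preliminaries

### A. Notations

Graphs are simple and undirected on $V=\{v_1,\dots,v_n\}$, with $n\ge3$. User $v_i$ has neighbor list $\mathbf a_i$ and degree $d_i$. For a pair $e=\langle v_i,v_j\rangle$, we write $G+e$ and $G-e$ for $G$ with $e$ present and absent.

The *views* of $e$ are the neighbor sets $A$ of $v_i$ and $B$ of $v_j$ in $G-e$. They are subsets of $\Omega=V\setminus\{v_i,v_j\}$, and any two subsets occur together in some graph.

Randomized response (RR) with budget $\varepsilon$ reports a bit correctly with odds $\mathrm e^{\varepsilon}:1$. We write $\mathrm{Lap}(\zeta)$ for Laplace noise of scale $\zeta$.

### B. Problem Statement

**System model.** A protocol has finitely many rounds, and the analyst's coins are announced first. In each round every user broadcasts a possibly empty message, drawn with fresh coins from a distribution that depends on her list and the earlier rounds. Private memory adds nothing, since a user can resample it given her list and the history. A transcript $T$ thus has probability

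$$P_G(T)=q_0(T)\prod_{i=1}^n q_i(T\mid\mathbf a_i).\tag{1}$$

We write proofs for discrete messages. For continuous messages, read densities and "almost every $T$".

**Goal.** The budget *spent* on $e$ in $G$ is the number $\xi(G,e)$ defined by

$$\tanh(\xi/2)=d_{\rm TV}(P_{G+e},P_{G-e}).$$

In other words, the transcript distinguishes the two graphs as well as RR with budget $\xi$ would. We want the largest $\xi$ that privacy allows.

## IV. FGR-DP with Private Influence

### A. Definition

**Definition 1.** A *rule* is a public function $\varepsilon(G,e)\in(0,\infty)$ that depends only on $e$ and $G-e$ and is invariant under relabeling the users. A protocol *satisfies* the rule if, for all $G$, $e$ and $T$,

$$\mathrm e^{-\varepsilon(G,e)}P_{G-e}(T)\le P_{G+e}(T)\le \mathrm e^{\varepsilon(G,e)}P_{G-e}(T).$$

This is FGR-DP with the level computed from the graph. Budgets are finite, so all the $P_G$ have the same support, and we consider only transcripts in it. Prefixes of transcripts obey the same inequalities.

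The *privacy loss* is $L_e(G;T)=\ln\bigl(P_{G+e}(T)/P_{G-e}(T)\bigr)$. Since $|P_{G+e}-P_{G-e}|=(P_{G+e}+P_{G-e})\tanh(|L_e|/2)$, we have $\xi\le\sup_T|L_e|$.

Let $\psi(d)$ be the smallest budget of a pair that has a view of size $d$, for $0\le d\le n-2$. By invariance, this minimum is attained with any prescribed view of that size. The analogue of the rounding in [1] is the *rounded budget*

$$\max\{\psi(|A|),\psi(|B|)\}\le\varepsilon(G,e).$$

**Definition 2.** Fix an integer scale $1\le D\le n-2$ and let $X=\{0,1/D,\dots,1\}$. The *influence* of a view $A$ is $\min\{|A|/D,1\}$. A *degree rule* has $\varepsilon(G,e)=\phi(x,y)$, where $x,y$ are the influences of the two views and $\phi:X^2\to[\varepsilon_1,\varepsilon_2]$ is symmetric. Its *odd-walk closure* is

$$\bar\phi(x,y)=\min\Bigl\{\sum_{t=1}^{\ell}\phi(z_{t-1},z_t):\ \ell\text{ odd},\ z_t\in X,\ z_0=x,\ z_\ell=y\Bigr\}.$$

### B. Limits on Every Protocol

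**Lemma 1.** For each $e$ and $T$ there are real functions $\alpha,\beta$ such that $L_e(G;T)=\alpha(A)+\beta(B)$ for every $G$, where $A,B$ are the views of $e$ in $G$.

*Proof.* Every list occurs in some graph, so all factors in (1) are positive. Only the factors of the two endpoints change when $e$ is added. ∎

**Theorem 1.** If a protocol satisfies a degree rule, then $|L_e(G;T)|\le\bar\phi(x,y)$ for all $G,e,T$. In particular, $\xi(G,e)\le\bar\phi(x,y)$.

*Proof.* Take an odd walk $z_0,\dots,z_\ell$ from $x$ to $y$. Choose sets $A_t\subseteq\Omega$ of influence $z_t$, with $A_0=A$ and $A_\ell=B$. Then

$$\alpha(A_0)+\beta(A_\ell)=[\alpha(A_0)+\beta(A_1)]-[\alpha(A_2)+\beta(A_1)]+\dots+[\alpha(A_{\ell-1})+\beta(A_\ell)].$$

The $t$-th bracket is the loss of the same transcript in a graph where $e$ has budget $\phi(z_{t-1},z_t)$. Apply the triangle inequality. ∎

**Theorem 2.** If an $r$-round protocol satisfies any rule, then

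$$\tanh\bigl(\xi(G,e)/2\bigr)\le\tfrac12\sqrt{r\bigl(\psi(|A|)^2+\psi(|B|)^2\bigr)}.$$

*Proof.* Fix the history before some round. Let $\lambda(M)$ be the log-ratio of the probabilities that $v_i$, with view $A$, now sends $M$ with and without $e$.

Choose a graph $G^*$ in which her view is $A$ and $\varepsilon(G^*,e)=\psi(|A|)$. Fix possible messages of the other users in this round. The loss of the resulting prefix in $G^*$ is $\lambda(M)$ plus a constant. Hence $\lambda$ takes values in an interval of length $2\psi(|A|)$.

With $M$ drawn in the presence of $e$, Hoeffding's lemma gives

$$1=\mathbb E\,\mathrm e^{-\lambda}\le\exp\bigl(-\mathbb E\lambda+\psi(|A|)^2/2\bigr).$$

So $\mathbb E\lambda\le\psi(|A|)^2/2$, and likewise for $v_j$. Summing over rounds gives $\mathrm{KL}(P_{G+e}\|P_{G-e})\le r(\psi(|A|)^2+\psi(|B|)^2)/2$. Pinsker's inequality finishes the proof. ∎

The usual way to prove relationship DP is *budget splitting*: one shows $\sup_T|\alpha(A)|+\sup_T|\beta(B)|\le\varepsilon(G,e)$ for all $G$. This forces $\sup_T|\alpha(A)|\le\psi(|A|)$, and similarly for $\beta$. Such protocols spend at most twice the rounded budget, in any number of rounds. Since $\bar\phi$ can be far larger, reaching it requires $\alpha$ and $\beta$ to cancel.

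### C. Implementation

Let $\phi$ be $K$-Lipschitz in each argument, with $K>0$. Then so is $\bar\phi$, as a minimum of such functions. For $0<\eta<1/2$ set

$$\tau=\frac{\eta\varepsilon_1}{8},\quad m=\Bigl\lceil\frac{\varepsilon_2}{\tau}\Bigr\rceil,\quad h=\frac{1-\eta}{m},\quad N=\Bigl\lceil\frac{3m^2}{\eta}\Bigr\rceil,\quad\gamma=\frac{\eta}{3N},\quad\zeta=\frac{\tau}{2K\ln(6/\eta)}.$$

We first choose the shapes that the two losses will have.

**Lemma 2.** For any $\hat x,\hat y\in X$ there are $K$-Lipschitz functions $U:X\to[0,\varepsilon_2]$ and $W:X\to\mathbb R$ such that:

1. $|U(x)+W(y)|\le\phi(x,y)+2\tau$ for all $x,y$;
2. $U(x)=\bar\phi(\hat x,\hat y)$ if $|x-\hat x|\le\tau/K$, and $W(y)=0$ if $|y-\hat y|\le\tau/K$.

*Proof.* Let $u(x)=\bar\phi(x,\hat y)$ and $w(y)=\min_z[\phi(z,y)-u(z)]$. Both are $K$-Lipschitz, and $u(x)+w(y)\le\phi(x,y)$. Prepending the steps $z\to y\to x$ to an odd walk gives $u(z)\le\phi(z,y)+\phi(x,y)+u(x)$. Hence also $u(x)+w(y)\ge-\phi(x,y)$.

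We have $u(z)\le\phi(z,\hat y)$. Equality holds when $z$ minimizes $\phi(\cdot,\hat y)$, because the last step of any walk to $\hat y$ costs at least that minimum. Thus $w(\hat y)=0$.

Let $\mathrm{sh}(t)=\operatorname{sign}(t)\max\{|t|-\tau,0\}$, and put $U=u(\hat x)+\mathrm{sh}(u-u(\hat x))$ and $W=\mathrm{sh}(w)$. This moves each value by at most $\tau$, preserves the Lipschitz bounds, and gives item 2. Finally, $U(x)$ lies between $u(x)$ and $u(\hat x)$, hence in $[0,\varepsilon_2]$. ∎

In Algorithm 1, $v_i$ releases the edge in small steps, and $v_j$ decides after each step whether to continue. If her announced influence is accurate, her decisions carry no information. In the other graphs, the same decisions are evidence that offsets the reports of $v_i$ as far as the rule requires.

> **Algorithm 1: A session for the pair $\langle v_i,v_j\rangle$.**
>
> *Input:* Both users know the edge bit $b\in\{0,1\}$. User $v_i$ knows $x$ and $v_j$ knows $y$.
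>
> 1. $v_i$ announces the point $\hat x\in X$ nearest to $x+\mathrm{Lap}(\zeta)$, and $v_j$ announces $\hat y$ likewise. Take $U,W$ from Lemma 2 and set $J=0$.
> 2. Repeat $N$ times:
>    - $v_i$ sends $\sigma\in\{-1,1\}$ with probability $1/(1+\mathrm e^{-\sigma(2b-1)hU(x)})$.
>    - $v_j$ computes $\lambda=\sigma hW(y)$ and $z_b=\gamma+(1+1/\tau)|\lambda|-b\lambda$. She sends *go* with probability $\mathrm e^{-z_b}$. Otherwise she sends *stop*, and the session returns $\bot$.
>    - Set $J\leftarrow J+\sigma$. If $J=m$, return 1. If $J=-m$, return 0.
> 3. Return $\bot$.

**Theorem 3.** There is $c=c(\varepsilon_1,\varepsilon_2,K,\eta)>0$ with the following property. Let $F$ be any public set of pairs in which each user appears at most $cD$ times. Run independent sessions for all pairs of $F$ in parallel. This protocol satisfies the rule $\phi$ and has $2N+1=O(\eta^{-3}\varepsilon_2^2/\varepsilon_1^2)$ rounds. For every $G$ and every $e\in F$,

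$$\tanh\bigl(\xi(G,e)/2\bigr)\ge(1-\eta)\tanh\bigl((1-2\eta)\bar\phi(x,y)/2\bigr).$$

Together with Theorem 1, this shows that the largest spendable budget is $\bar\phi(x,y)-o(1)$ as $D\to\infty$ with $\varepsilon_1,\varepsilon_2,K$ fixed.

*Proof.* **Loss in the session of $e$.** Fix arbitrary $x,y$ and a session transcript. The announcements do not depend on $b$. A message $\sigma$ has loss $\sigma hU(x)$, and the following *go* has loss $z_0-z_1=\sigma hW(y)$. The completed iterations therefore have total loss $Jh(U(x)+W(y))$, where $|Jh|\le1-\eta$.

At most one iteration ends in *stop*. Its message $\sigma$ has absolute loss $hU(x)\le\tau$. The derivative of $\ln(1-\mathrm e^{-z})$ lies in $(0,1/z]$, and $z_0,z_1\ge\gamma+|\lambda|/\tau$. So *stop* has absolute loss at most $|\lambda|/(\gamma+|\lambda|/\tau)\le\tau$. In total, the absolute loss is at most

$$(1-\eta)(\phi(x,y)+2\tau)+2\tau\le\phi(x,y)-4\tau.$$

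**Loss in the other sessions.** Fix a session's transcript and its bit. We bound how its log-probability varies with the influences.

- The term for an announcement is $(1/\zeta)$-Lipschitz.
- The term for each $\sigma$ is $hK$-Lipschitz in $x$.
- The quantity $z_b$ is $hK(2+1/\tau)$-Lipschitz in $y$. Since $z_b\ge\gamma$ and $\gamma<1$, the term for each *go* or *stop* is $hK(2+1/\tau)/\gamma$-Lipschitz.

The log-probability is therefore $\Gamma$-Lipschitz in each influence, where $\Gamma=1/\zeta+NhK(2+1/\tau)/\gamma$. Take $c=2\tau/\Gamma$.

Adding a pair $e$ affects at most $2cD$ sessions other than its own. In each, it changes one influence by at most $1/D$. Their total absolute loss is at most $2c\Gamma=4\tau$. This proves privacy for $e\in F$, and also for $e\notin F$ because $4\tau\le\varepsilon_1$.

**Accuracy.** Call the announcements *good* if both are within $\tau/K$ of the truth. Since $x\in X$, the error $|\hat x-x|$ is at most twice the magnitude of the noise. So the announcements are good with probability at least $1-\eta/3$.

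Condition on good announcements and put

$$\hat\varepsilon=(1-\eta)\bar\phi(\hat x,\hat y)\ge(1-\eta)(\bar\phi(x,y)-2\tau)\ge(1-2\eta)\bar\phi(x,y).$$

Now $W(y)=0$. Each *go* has probability $\mathrm e^{-\gamma}$, so a *stop* occurs with probability at most $N\gamma=\eta/3$.

The signs $\sigma$ are independent RR reports with budget $\hat\varepsilon/m$. For $b=1$, a sign sequence ending at $J=m$ is $\mathrm e^{\hat\varepsilon}$ times as likely as its mirror image, and changing $b$ swaps the two probabilities. Hence the probability of returning a bit does not depend on $b$, and a returned bit is exactly RR with budget $\hat\varepsilon$.

By Wald's identity, the unstopped walk reaches $\pm m$ in expected time

$$\frac{m\tanh(\hat\varepsilon/2)}{\tanh(\hat\varepsilon/2m)}\le m^2.$$

By Markov's inequality it needs more than $N$ steps with probability at most $\eta/3$. So with probability at least $1-\eta$, the announcements are good and a bit is returned. Comparing the probabilities of "good announcements and output 1" under $b=1$ and $b=0$ gives the stated bound. ∎

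**Corollary 1.** Let $\phi$ be $K$-Lipschitz, $\varepsilon_2\le1$, and $D$ sufficiently large in terms of $\varepsilon_1,\varepsilon_2,K$. If the rounded budget of $e$ in $G$ is $\varepsilon_1$, the largest budget that $r$ rounds can spend on it is

$$\Theta\bigl(\min\{\bar\phi(x,y),\ \sqrt r\,\varepsilon_1\}\bigr),$$

with absolute implied constants.

*Proof.* The upper bound follows from Theorems 1 and 2, as $\xi\le1$. For $1\le g\le\varepsilon_2/\varepsilon_1$, the stricter rule $\min\{\phi,g\varepsilon_1\}$ has closure $\min\{\bar\phi,g\varepsilon_1\}$. Theorem 3 with $\eta=1/4$ spends a constant fraction of this in $O(g^2)$ rounds. Take the largest $g$ that $r$ allows. If $r$ is below an absolute constant, use RR with budget $\varepsilon_1$. ∎

### D. Monotone Rules

A rule is *monotone* if adding other edges never increases $\varepsilon(G,e)$. This is the situation that motivates [1], where more influence means more protection. A monotone rule may depend on the entire graph.

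**Theorem 4.** For a monotone rule, $\psi$ is nonincreasing, and every protocol that satisfies the rule has

$$|L_e(G;T)|\le\psi(|A|)+\psi(|B|)+\psi(n-2)\le3\max\{\psi(|A|),\psi(|B|)\}.$$

*Proof.* Among graphs where $v_i$ has view $A$, the largest has the smallest budget, namely $\psi(|A|)$. This graph grows with $A$, so $\psi$ is nonincreasing. In it, $v_j$ has view $\Omega$. Therefore

$$|\alpha(A)+\beta(\Omega)|\le\psi(|A|),\tag{2}$$

and symmetrically for $B$. Now write

$$\alpha(A)+\beta(B)=[\alpha(A)+\beta(\Omega)]-[\alpha(\Omega)+\beta(\Omega)]+[\alpha(\Omega)+\beta(B)].\qquad∎$$

Section VI shows that the factor three is sharp. In the other direction, a protocol satisfies the rule whenever every user obeys

$$\bigl|\ln q_i(T\mid\mathbf a')-\ln q_i(T\mid\mathbf a)\bigr|\le\psi(d)/2\tag{3}$$

for every list $\mathbf a$ of size $d$ and every list $\mathbf a'$ obtained by adding one neighbor.

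## V. Subgraph Counting Mechanisms

Throughout this section the rule is monotone, with any number of levels. For $d\le d'$ let $\rho(d,d')=\rho(d',d)=\sum_{t=d}^{d'-1}\psi(t)$.

### A. $k$-Star Counting

Let $2\le k\le n-1$ and $f(G)=\sum_i\binom{d_i}{k}$. Define

$$s(d)=\binom{d}{k-1}\Big/\psi(d),\qquad S(d)=\max_{0\le d'\le n-2}\mathrm e^{-\rho(d,d')/12}s(d'),$$

with $s(-1)=0$. The function $s$ is nondecreasing. It is the natural noise scale at degree $d$, and $S$ smooths it so that the scale does not reveal the degree.

> **Algorithm 2: $k$-star counting.**
>
> 1. Each user draws $Z_i$ with density $\frac2\pi(1+z^2)^{-2}$ and sends $\binom{d_i}{k}+8S(d_i)Z_i$.
> 2. The analyst returns the sum.

**Theorem 5.** Algorithm 2 satisfies the rule. It is unbiased and has variance $64\sum_iS(d_i)^2$.

*Proof.* The noise $Z_i$ has mean 0 and variance 1, which gives the second claim.

Up to a constant, the log-density of $\mu+\sigma Z_i$ at $t$ is $-\ln\sigma-2\ln(1+(t-\mu)^2/\sigma^2)$. Its derivative is at most $2/\sigma$ in absolute value with respect to $\mu$, and at most 3 with respect to $\ln\sigma$.

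Let the degree rise from $d$ to $d+1$. First move $\mu$ by $s(d)\psi(d)$ at scale $\sigma\ge8s(d)$, which costs at most $\psi(d)/4$. Then move $\ln\sigma$ by at most $\psi(d)/12$, which costs at most $\psi(d)/4$. This proves (3). ∎

The next bound charges every user, including a lone hub whose edges could all be reported by others.

**Theorem 6.** Let all budgets lie in $[n^{-1/2},1]$. Let a protocol with any number of rounds satisfy the rule and give an estimate $\hat f$ that is unbiased on all graphs. Then on every $G$ with maximum degree at most $n/2-1$,

$$\operatorname{Var}_G\hat f\ge10^{-6}\sum_i s(d_i-1)^2.$$

*Proof.* Number the users so that $d_1\ge\dots\ge d_n$. Expectations are under $P_G$.

**All users but the first.** For each $t\le n/2$ with $d_{2t}\ge k$, let $G_t$ be $G$ with the pair $\langle v_{2t-1},v_{2t}\rangle$ flipped. Put $Y_t=P_{G_t}/P_G-1$, which has mean zero.

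By Theorem 4 and $\mathrm e^3-1<20$, we have $|Y_t|\le20\psi(d_{2t}-1)$. By unbiasedness,

$$|\mathbb E[\hat fY_t]|=|f(G_t)-f(G)|\ge\binom{d_{2t}-1}{k-1}.$$

The pairs are disjoint. So for $t\ne t'$, (1) shows that $(1+Y_t)(1+Y_{t'})$ is the likelihood ratio of the graph with both pairs flipped. It has mean 1, and hence $\mathbb E[Y_tY_{t'}]=0$. Bessel's inequality gives

$$\operatorname{Var}_G\hat f\ge\frac1{400}\sum_ts(d_{2t}-1)^2\ge\frac1{800}\sum_{i\ge2}s(d_i-1)^2.\tag{4}$$

**The first user.** Write $\psi=\psi(d_1)$. Let $A$ be the set of neighbors of $v_1$ and $Q$ the set of her non-neighbors, so $n/2\le|Q|\le n$. For $H\subseteq Q$, let $G_H$ be $G$ with $v_1$ joined to $H$. Put $R_v=P_{G_{\{v\}}}/P_G\le\mathrm e$.

For $v\in Q\setminus H$, the losses of $\langle v_1,v\rangle$ in $G_H$ and in $G$ differ by $\alpha(A\cup H)-\alpha(A)$. By (2), this is at most $2\psi$ in absolute value. Adding edges one at a time gives

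$$\prod_{v\in H}R_v\mathrm e^{-2\psi}\le P_{G_H}/P_G\le\prod_{v\in H}R_v\mathrm e^{2\psi}.$$

Let $\Lambda_p$ be the average of $P_{G_H}/P_G$ when $H$ contains each element of $Q$ independently with probability $p$. Then

$$\prod_{v\in Q}\bigl(1-p+pR_v\mathrm e^{-2\psi}\bigr)\le\Lambda_p\le\prod_{v\in Q}\bigl(1-p+pR_v\mathrm e^{2\psi}\bigr).$$

For $p\le1/4$,

$$\begin{aligned}\bigl(1-p+pR_v\mathrm e^{2\psi}\bigr)^2&=\bigl(1-2p+2pR_v\mathrm e^{-2\psi}\bigr)+4pR_v\sinh2\psi+p^2\bigl(R_v\mathrm e^{2\psi}-1\bigr)^2\\&\le\bigl(1-2p+2pR_v\mathrm e^{-2\psi}\bigr)\bigl(1+80p\psi+800p^2\bigr).\end{aligned}$$

Here we used $\psi\le1$, $4\mathrm e\sinh2<40$, and the fact that the first bracket is at least $1/2$. Multiplying over $v$ gives

$$\Lambda_p^2\le\Lambda_{2p}\exp(80np\psi+800np^2).$$

Take $p=1/(100n\psi)$. Since $n\psi^2\ge1$, we have $p\le1/4$ and the exponent is below 1. As $\mathbb E\Lambda_{2p}=1$, it follows that $\mathbb E\Lambda_p^2\le\mathrm e$.

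By unbiasedness, $\operatorname{Cov}(\hat f,\Lambda_p)$ is the average of $f(G_H)-f(G)$. This is at least $p|Q|\binom{d_1}{k-1}\ge s(d_1)/200$. Cauchy–Schwarz gives $\operatorname{Var}_G\hat f\ge s(d_1)^2/(200^2\mathrm e)$. Combine this with (4). ∎

### B. Triangle Counting

A *node-level protocol* takes a public cap $\hat d_i$ and budget $\hat\varepsilon_i$ for each user. It guarantees that, on lists of size at most $\hat d_i$, adding or removing one neighbor changes $\ln q_i(T\mid\cdot)$ by at most $\hat\varepsilon_i$.

Algorithm 3 adapts any such protocol to private influence. Its clipping step shrinks a list all the way to the empty list as the degree grows past the cap. A core user who is mistaken for an ordinary one then feeds nothing into the protocol.

Fix a failure probability $\nu\in(0,1)$, and extend $\psi$ as a constant beyond $n-2$.

> **Algorithm 3: Running a node-level protocol.**
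>
> 1. Each user sends $Y_i=\rho(0,d_i)+\mathrm{Lap}(8)$.
> 2. Let $\hat d_i$ be the largest $d\le n-1$ with $\rho(0,d)\le Y_i+8\ln(n/\nu)$, or 0 if there is none. Set $\hat\varepsilon_i=\psi(2\hat d_i)/8$.
> 3. Each user keeps her first $\max\{0,\min\{d_i,2\hat d_i-d_i\}\}$ neighbors, in order of index.
> 4. Run the node-level protocol on the kept lists.

**Theorem 7.** Algorithm 3 satisfies the rule. Let $d_i^+$ be the largest $d\le n-1$ with $\rho(d_i,d)\le16\ln(n/\nu)$. With probability at least $1-\nu$, no list is altered and every user has $\hat d_i\le d_i^+$ and $\hat\varepsilon_i\ge\psi(2d_i^+)/8$.

*Proof.* Add a neighbor to a list of size $d$. Step 1 costs at most $\psi(d)/8$. Fix its outcome. If $d\ge2\hat d_i$, both kept lists are empty.

Otherwise the kept lists differ in at most three entries: the new neighbor may displace another, and the number kept changes by at most one. Making the deletions first keeps all intermediate lists within the cap. Step 4 thus costs at most $3\psi(2\hat d_i)/8\le3\psi(d)/8$, which proves (3).

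With probability at least $1-\nu$, all noises in step 1 have magnitude at most $8\ln(n/\nu)$. Then $d_i\le\hat d_i\le d_i^+$ for all $i$, and the remaining claims follow. ∎

The triangle algorithm of [1] is a node-level protocol. With budgets at most 1, split equally between its two rounds, and a valid degree bound $\tilde d$, it is unbiased with variance $O\bigl(\sum_i(\tilde d^3/\hat\varepsilon_i^2+\tilde d^2/\hat\varepsilon_i^4)\bigr)$ [1, Theorem 5 and Section V-C]. Run it in step 4 with $\tilde d=\max_i\hat d_i$. Conditionally on the event of Theorem 7, the estimate is unbiased with variance

$$O\Bigl(\sum_i\Bigl(\frac{(d_{\max}^+)^3}{\psi(2d_i^+)^2}+\frac{(d_{\max}^+)^2}{\psi(2d_i^+)^4}\Bigr)\Bigr),\qquad d_{\max}^+=\max_id_i^+.$$

We do not claim that this triangle bound is optimal.

### C. Two-Level Protection

A monotone rule with two budgets has a threshold $\theta$ such that $\psi(d)=\varepsilon_2$ for $d<\theta$ and $\psi(d)=\varepsilon_1$ for $d\ge\theta$. Put $\omega=24\ln(\varepsilon_2/\varepsilon_1)/\varepsilon_2$.

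**Corollary 2.** Let $n^{-1/2}\le\varepsilon_1<\varepsilon_2\le1$ and $k/\varepsilon_1\le\theta\le n-2$. Let $G$ have maximum degree at most $n/2-1$ and average degree at least $2k/\varepsilon_2$. Suppose no more users have degree in $[\theta-\omega,\theta]$ than above $\theta$. Then the least variance on $G$ of an unbiased $k$-star protocol that satisfies the rule is $\Theta_k(\Sigma)$, where

$$\Sigma=\sum_{d_i\le\theta}\frac{d_i^{2k-2}}{\varepsilon_2^2}+\sum_{d_i>\theta}\frac{d_i^{2k-2}}{\varepsilon_1^2}.$$

Algorithm 2 attains this order.

*Proof.* Jensen's inequality gives $\Sigma\ge n(2k)^{2k-2}/\varepsilon_2^{2k}$. So users of degree below $k$ contribute at most $\Sigma/4$. For the others, $\binom{d_i-1}{k-1}\ge(d_i/k)^{k-1}$. Theorem 6 now gives the lower bound.

For the upper bound, only $d'\ge d$ matters in $S(d)$, and we use

$$\max_{t\ge0}\mathrm e^{-at}(d+t)^{k-1}=O_k\bigl((d+1/a)^{k-1}\bigr).$$

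For $d\ge\theta$ this gives $S(d)=O_k(d^{k-1}/\varepsilon_1)$. Users with degree in $[\theta-\omega,\theta]$ have $S(d)\le S(\theta)$ and can be charged to those above $\theta$. For $d<\theta-\omega$,

$$S(d)\le O_k\bigl((d+1/\varepsilon_2)^{k-1}/\varepsilon_2\bigr)+\mathrm e^{-\varepsilon_2(\theta-d)/12}\,O_k(\theta^{k-1}/\varepsilon_1).$$

In the second term, half of the exponent contributes a factor at most $\varepsilon_1/\varepsilon_2$. The other half reduces $\theta^{k-1}$ to $O_k((d+1/\varepsilon_2)^{k-1})$. So this term obeys the same bound as the first, and Theorem 5 gives variance $O_k(\Sigma+n/\varepsilon_2^{2k})=O_k(\Sigma)$. ∎

For comparison, the algorithm of [1] has variance of order $d_{\max}^{2k-2}(n_1/\varepsilon_1^2+n_2/\varepsilon_2^2)$, where $n_l$ users have public level $l$. Corollary 2 needs no public levels, replaces $d_{\max}$ by each user's own degree, and has a matching lower bound.

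## VI. Examples

We report no experiments. Instead we evaluate the theorems on concrete two-level rules.

**Degree thresholds.** Call a user *ordinary* if her influence is at most $1/4$ and *core* if it is at least $3/4$. The table concerns a pair of ordinary users, whose nominal budget is $\varepsilon_2$ in every row.

| Sensitive pairs | Rounded budget | Largest spendable budget as $D\to\infty$ |
|---|---|---|
| core–core | $\varepsilon_2$ | $\varepsilon_2$ |
| core–ordinary | $\varepsilon_1$ | $\varepsilon_2$ |
| both of these | $\varepsilon_1$ | $\min\{\varepsilon_2,3\varepsilon_1\}$ |
| all pairs with a core user | $\varepsilon_1$ | $\min\{\varepsilon_2,3\varepsilon_1\}$ |

The bound $3\varepsilon_1$ comes from the walk ordinary, core, core, ordinary. For attainability, apply Theorem 3 to the stricter Lipschitz rule $\min\{\varepsilon_2,\varepsilon_1+4\varepsilon_2\Delta(x,y)\}$, where $\Delta$ is the $\ell_\infty$ distance to the sensitive set. Under this rule a direct step between ordinary users costs $\varepsilon_2$, and longer odd walks cost at least $3\varepsilon_1$.

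In row 1, every step from an ordinary user costs $\varepsilon_2$. In row 2, every cheaper step crosses $1/2$, so an odd walk between ordinary users must contain a step of cost $\varepsilon_2$. For $\varepsilon_2\le1$, Theorems 2 and 3 show that spending a constant fraction of $\varepsilon_2$ in row 2 takes $\Theta(\varepsilon_2^2/\varepsilon_1^2)$ rounds. Row 4 is monotone, so the factor three in Theorem 4 is sharp.

**Other measures of influence.** Fix $2\le\kappa\le n-2$. Call a pair sensitive if, in $G-e$, both endpoints have degree at least $\kappa$. Alternatively, require that both lie in the $\kappa$-core, or that they have at least $\kappa$ common neighbors. Inspecting the largest graph with a given view shows that all three rules have $\theta=\kappa$. Under Corollary 2 they therefore have the same optimal order of variance, even on graphs whose $\kappa$-core is empty.

**Heavy tails.** In Corollary 2, suppose the users above $\theta$ carry a constant fraction of $\sum_id_i^{2k-2}$, and the average degree is at least $1/\varepsilon_1$. Then Algorithm 2 with the uniform budget $\varepsilon_1$ already has variance $O_k(\Sigma)$. On such graphs, relaxing the ordinary edges improves unbiased $k$-star counting by at most a constant factor.

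**The role of pure privacy.** Like [1], we allow no additive error $\delta$ in the definition, and this matters. In row 4, let every user publish her degree plus $\mathrm{Lap}(4/\varepsilon_1)$. Release a pair by RR with budget $\varepsilon_2-\varepsilon_1/2$ if both noisy degrees are below $D/2$. A core user passes this test with probability at most $\mathrm e^{-\varepsilon_1D/16}$. This instance of propose-test-release [17] therefore satisfies the rule with that value of $\delta$, and it escapes Theorem 1.

## VII. Conclusions

When privacy levels are computed from the private graph, the nominal budget of an edge can overstate what a decentralized protocol may use. For Lipschitz degree rules, the usable budget is asymptotically the length of a shortest odd walk. Reaching it in general requires many rounds and cancellation between the endpoints. For monotone rules, the node rounding of Zheng et al. is necessary up to a factor of three.

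The constant $c$ in Theorem 3 is very small, so Algorithm 1 establishes the limit but is not yet practical. The exact usable budget for rules that depend on more than the two degrees remains open. So does the question of whether cancellation can improve whole-graph counts under non-monotone rules.
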